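\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{p^\star}
\newcommand{\Ds}{\Delta^\star}
\newcommand{\JT}{J^{\top}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Home}{\mathcal{O}}

\begin{document}

\title{The value of forecasts for wireless energy harvesting nodes with finite storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline policies for energy harvesting nodes use all future arrivals, but a real node can forecast only some of them. We determine what a forecast is worth when storage is finite and Quality of Service (QoS) constraints must be met. The node may have any number of batteries and data buffers, with sizes proportional to $n$. We assume bounded independent and identically distributed arrivals, a load below capacity, and a regularity condition under which the most likely failure involves every store. We prove that the largest mean time to the first violation, over all policies that know the next $L$ slots, is within constant factors of $(\min\{L,n\}/n)^{\gamma}e^{nI}$, with explicit $I$ and $\gamma$. This holds uniformly in $L$, from the online to the offline problem. Thus, for $L\le n$, the whole future beyond slot $L$ is worth an increase of $n$ by $(\gamma/I)\ln(n/L)+O(1)$. For a static link with a smooth, strictly convex power-rate function, the regularity condition holds for almost every ratio of battery size to buffer size. For this link under deadline constraints, with data independent of energy, we find the offline exponent and attain it with an online policy that uses no statistics.
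\end{abstract}

\section{Introduction}

A Wireless Energy Harvesting Node (WEHN) saves energy by transmitting slowly, since power is convex in the rate. Two things limit how slowly it may transmit: energy is lost when the battery is full, and data cannot be held indefinitely because of Quality of Service (QoS) constraints. The right rate therefore depends on arrivals that have not yet occurred.

The \textit{offline} approach supposes that these arrivals are known. Zafer and Modiano \cite{zafer} solved the offline problem without harvesting. For harvesting nodes, \cite{yang} treated data arrivals with an unlimited battery, and \cite{tutuncuoglu} treated a finite battery with all the data present at the start. Gregori and Payar\'o \cite{gregori} combined a finite battery, data arrivals, and buffer or deadline constraints. They observed that the problem can then be infeasible, and estimated the fraction of feasible instances by simulation. They also presented the offline solution as a guide to the design of \textit{online} policies. This leaves two questions. How much storage makes the offline problem feasible? How much more does a node need if it sees only part of the future?

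Online policies with guarantees are known for the completion time \cite{vaze} and for the throughput \cite{shaviv}. The throughput-optimal policy with a lookahead window was found in \cite{ziba} for Bernoulli energy arrivals. These works have no QoS constraint. The closest model to ours is that of Srivastava and Koksal \cite{srivastava}, who derived decay rates of battery discharge and data loss for particular online schemes; see also \cite{akin}. For scheduling without harvesting, optimal exponents of delay and overflow probabilities were obtained in \cite{ramanan,stolyar,venkat}. These results suggest that a forecast cannot improve the overflow exponent, so a finer analysis is needed to see its value. The effect of lookahead on average costs has been determined for admission control and loss networks \cite{spencer,bray}.

We are not aware of published work that gives the order of the time for which the offline problem stays feasible, or the way in which this time degrades as the forecast is shortened. For bounded independent and identically distributed (i.i.d.) arrivals below capacity, and storage proportional to $n$, our contributions are:
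\begin{itemize}
\item Proving that the best mean time to a violation with a forecast of $L$ slots has order $(\min\{L,n\}/n)^\gamma e^{nI}$, uniformly in $L$ (Theorem \ref{T:main}). The result covers any number of batteries and buffers, and i.i.d. fading, under the regularity condition of Definition \ref{D:reg}. We verify this condition for the static link at almost every ratio of battery size to buffer size.
\item Showing that, in the same setting, one use of the forecast is enough. The node operates online until its reserves are of order $L$. It then plans a single epoch, which for the static link has constant rate.
\item Finding the offline exponent of the static link under deadlines, when data and energy are independent, and attaining it online without knowing the arrival distributions (Theorem \ref{T:deadline}). For deadlines with random packet sizes we do not determine the polynomial factor.
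\end{itemize}
We borrow the Cram\'er--Lundberg change of measure \cite{asmussen}, Lyapunov functions and smoothed subsolutions for rare events \cite{venkat,dupuis}, and the method of mixtures \cite{robbins}. The factor $(L/n)^\gamma$ comes from a harmonic sum, as does the logarithmic gap between the online and offline stochastic knapsack problems \cite{lueker}.

Section \ref{S:problem} states the problem. Section \ref{S:prop} derives the limits that every policy obeys, and Section \ref{S:policy} constructs policies that reach them. Section \ref{S:results} gives the consequences for sizing a node, and Section \ref{S:conc} concludes. The longer proofs are in the appendices.

\section{Problem formulation}
\label{S:problem}

We begin with a slotted version of the model of \cite{gregori}, which we call the \textit{link}. Slot $t$ brings an amount $E_t$ of energy and an amount $A_t$ of data. The node selects a rate $r_t\in[0,r_{max}]$ and spends $g(r_t)$. The battery and the queue start at $B_0=C_{max}$ and $Q_0=0$, and evolve as
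\[
B_t=\min\{B_{t-1}+E_t-g(r_t),\,C_{max}\},\qquad Q_t=\{Q_{t-1}+A_t-r_t\}^+ .
\]
Let $D_A(t)=\sum_{1\le i\le t}A_i$ be the accumulated data and $D(t)=D_A(t)-Q_t$ the data departure curve. The energy and QoS constraints are
\begin{equation}
B_t\ge0,\qquad D(t)\ge D_A(t-\theta)-\beta. \label{E:qos}
\end{equation}
The case $\theta=0$ is the buffer constraint $Q_t\le\beta$, and the case $\beta=0$ is the deadline constraint. If every packet has the same size $a$, a deadline $\theta$ is the same as a buffer of size $a\theta$.

Whenever we refer to the link, we assume the following.
\begin{itemize}
\item The pairs $(E_t,A_t)$ are i.i.d. in $[0,E_{max}]\times[0,A_{max}]$.
\item The function $g$ is increasing and $C^3$, with $g(0)=0$ and $g''>0$.
\item $g(\E A)<\E E$ and $\PP(g(A)>E)>0$. Without the second condition, every packet could be sent on arrival.
\item The peak rate satisfies $r_{max}>A_{max}$ and $g(r_{max})>E_{max}$.
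\end{itemize}

Under a buffer constraint, free buffer space behaves like stored energy: it is capped, and it must not become negative. This suggests a more general model.

\begin{definition}[Storage System]
There are $d\ge2$ stores with capacity vector $nb$, where $b\in(0,\infty)^d$ is fixed. The slot states $\omega_1,\omega_2,\dots$ are i.i.d. In slot $t$ the node selects $\Delta_t\in\mathcal R(\omega_t)$. The sets $\mathcal R(\omega)\subset\R^d$ are nonempty, compact, measurable in $\omega$, and contained in $\{|\Delta|\le M\}$. The reserves evolve coordinatewise as
\[
z_0=nb,\qquad z_t=\min\{z_{t-1}+\Delta_t,\,nb\}.
\]
A violation occurs when some coordinate of $z_t$ is negative.
\end{definition}

The link with $\theta=0$ is the case $z_t=(B_t,\beta-Q_t)$, $nb=(C_{max},\beta)$ and $\mathcal R(\omega)=\{(E-g(r),r-A):0\le r\le r_{max}\}$. Fading is modeled by including the channel gain in $\omega$. Further queues or batteries are further coordinates.

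\begin{definition}[Lookahead and Lifetime]
A policy has lookahead $L\in\{1,2,\dots,\infty\}$ if its decision in slot $t$ depends only on $\omega_1,\dots,\omega_{t+L-1}$. Its lifetime $T$ is the slot of the first violation. We write $T_L(n)$ for the supremum of $\E T$ over these policies.
\end{definition}

Thus $L=1$ is the online problem, and $T_\infty(n)$ is the mean time at which the offline problem becomes infeasible.

We compare the stores by assigning prices to them. For $p\in\R^d$, let
\[
X(p,\omega)=\max_{\Delta\in\mathcal R(\omega)}p\cdot\Delta,\qquad H(p)=\ln\E\,e^{-X(p,\omega)} .
\]
We write $\PP_p$ and $\E_p$ when the slot states are i.i.d. with density $e^{-X(p,\omega)-H(p)}$ relative to their true law.

\begin{definition}[Stability and Exponent]
The system is stable if $\E X(p,\omega)>0$ for all nonzero $p\ge0$. For a stable system in which $\mathcal B=\{p\ge0:p\ne0,\ H(p)\ge0\}$ is nonempty, the exponent is
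\begin{equation}
I=\min_{p\in\mathcal B}\ p\cdot b . \label{E:I}
\end{equation}
\end{definition}

Since $H(p)\le-\E X(p,\omega)+M^2|p|^2/2$, the set $\mathcal B$ is closed and avoids a neighborhood of the origin. Hence the minimum exists and is positive.

\begin{definition}[Regularity]
\label{D:reg}
A stable system with $\mathcal B\neq\emptyset$ is regular if: (i.) the minimizer $\ps$ in \eqref{E:I} is unique and has positive coordinates; (ii.) on a ball around $\ps$, the functions $X(\cdot,\omega)$ are $C^3$, with derivatives bounded uniformly in $\omega$; and (iii.) $-\nabla^2H(\ps)$ is positive definite on $b^\perp$.
\end{definition}

For a regular system, $\Ds(\omega)=\nabla X(\ps,\omega)$ is the best decision at the prices $\ps$. Let the columns of the $d\times(d-1)$ matrix $J$ be a basis of $b^\perp$ with $-\JT\nabla^2H(\ps)J=\mathrm{Id}$. We define
\begin{equation}
\gamma=\tfrac12\,\E_{\ps}|\JT\Ds|^2,\qquad \Theta_L(n)=\left(\frac{\min\{L,n\}}{n}\right)^{\gamma}e^{nI}. \label{E:gamma}
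\end{equation}
Our goal is to show that $T_L(n)$ has the order of $\Theta_L(n)$. Throughout, $n$ is large. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $n$, $L$ or the policy. We write $\F_t=\sigma(\omega_1,\dots,\omega_t)$.

\section{Properties of the optimal solution}
\label{S:prop}

We first describe the minimizing prices.

\begin{lemma}
\label{L:price}
Let $\ps$ be any minimizer in \eqref{E:I}. Then $H(\ps)=0$, and $H\le0$ on $\{p\ge0:p\cdot b\le I\}$. If $\ps$ is positive and $H$ is differentiable there, then $\nabla H(\ps)=vb$ for some $v>0$.
\end{lemma}
\begin{IEEEproof}
We have $H(p)<0$ for nonzero $p\ge0$ with $p\cdot b<I$, so the first two claims follow by continuity. A positive $\ps$ is then a local maximum of $H$ on the hyperplane $p\cdot b=I$, which gives $\nabla H(\ps)=vb$. The convex function $s\mapsto H(s\ps)$ vanishes at $0$ and $1$ and is negative in between. Its slope $vI$ at $s=1$ is therefore positive.
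\end{IEEEproof}

In a regular system, it follows that $\E_{\ps}\Ds=-vb$ and $\E_{\ps}X(\ps,\omega)=-vI$. That is, under $\PP_{\ps}$ all the stores drain together. The next lemma shows that regularity is the normal situation for the link.

\begin{lemma}
\label{L:generic}
The link with a buffer constraint is regular for Lebesgue-almost every ratio $b_1/b_2$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A:limits}.
\end{IEEEproof}

\subsection{Mapping the stores into a single level}

From here to the end of Section \ref{SS:forecast} the system is regular, and units are chosen so that $b=\one$. This changes neither $I$ nor $\gamma$. Put $u=\one/(dv)$. For $\alpha\in\R^{d-1}$ and $x\in\R$ small, Taylor's formula gives
\begin{equation}
H(\ps+J\alpha+xu)=x-\tfrac12|\alpha|^2+O(|\alpha|^3+|\alpha||x|+x^2). \label{E:taylor}
\end{equation}
We will use surfaces of prices of the form
\[
P(\alpha)=\ps+J\alpha+\chi(\alpha)u,\qquad \chi(\alpha)=\tfrac12|\alpha|^2+O(|\alpha|^3),
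\]
and measure the reserves by their smallest value over the surface. This value is the \textit{level}. The surface will lie in $\{H\ge0\}$ for the upper bound on the lifetime, and in $\{H\le0\}$ for the lower bound.

The map $z\mapsto(u\cdot z,\JT z)$ is a linear isomorphism that sends $v\one$ to $(1,0)$. Both of our choices of $\chi$ have $\nabla\chi(\alpha)=O(|\alpha|)$. So, for small $\alpha$ and $\tau=u\cdot z$,
\begin{equation}
\JT z+\tau\nabla\chi(\alpha)=0\ \Longrightarrow\ z=\tau\big(v\one+O(|\alpha|)\big),\quad P(\alpha)\cdot z=\tau\big(vI+O(|\alpha|)\big). \label{E:foc}
\end{equation}

Each newly revealed slot moves the minimizing price. At level $N$, this lowers the level by a further amount of order $1/N$. The next lemma shows that a factor $N^\gamma$ compensates for this loss exactly. For $\kappa\ge1$, let
\[
f_\pm(N)=N^\gamma\exp\big(-N\pm\kappa N^{-1/2}\big).
\]
Both functions decrease for $N>\max\{\kappa^2,\gamma+1\}$.

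\begin{lemma}
\label{L:step}
Let $p$ and $\epsilon\ge0$ range over bounded sets. Suppose that
\[
\Big|\,x(\omega)-X(p,\omega)+\frac{vI}{2N}|\JT\Ds(\omega)|^2\Big|\le\epsilon\quad\text{for all }\omega .
\]
Then, for large $N\ge\kappa^2$, with an implied constant independent of $\kappa$,
\[
\ln\E\frac{f_\pm(N+x)}{f_\pm(N)}=H(p)\pm\frac{\kappa vI}{2N^{3/2}}+O\Big(\epsilon+\frac{|p-\ps|}{N}+\frac1{N^2}\Big).
\]
\end{lemma}
\begin{IEEEproof}
We have $\ln[f_\pm(N+x)/f_\pm(N)]=-X(p,\omega)+y+O(\epsilon+N^{-2})$, where
\[
y=\frac{vI}{2N}|\JT\Ds|^2+\Big(\frac\gamma N\mp\frac{\kappa}{2N^{3/2}}\Big)X(p,\omega)=O(1/N).
\]
Moreover, $\ln\E e^{-X+y}=H(p)+\E_py+O(N^{-2})$. As $X$ is Lipschitz in $p$, replacing $p$ by $\ps$ changes $\E_py$ by $O(|p-\ps|/N)$. At $\ps$ the two terms of order $1/N$ cancel, by \eqref{E:gamma} and $\E_{\ps}X(\ps,\omega)=-vI$.
\end{IEEEproof}

A forecast adds $L$ slots in which the arrivals are known but the decisions are still open. These slots can reduce the loss per step from order $1/N$ to order $1/(N+L)$, but no further. This leads to the following limit.

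\begin{lemma}
\label{L:converse}
$T_L(n)\le K\Theta_L(n)$ for all $L\in\{1,2,\dots,\infty\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A:limits}.
\end{IEEEproof}

\section{Transmission policy construction}
\label{S:policy}

The policy that matches Lemma \ref{L:converse} has two blocks: an online rule, and a planning step that is used only when the reserves are low. Deadlines are treated afterwards by a separate policy.

\subsection{Online rule}

Let $\Gamma=\{p\ge0:p\cdot\one=I\}$ and $\mathcal A=\{\alpha:\ps+J\alpha\in\Gamma\}$. For a large constant $k$, define $\chi_1$ by $\chi_1(0)=\chi_1'(0)=0$ and $\chi_1''(s)=\max\{1-ks,1/k\}$. In this section,
\begin{equation}
\chi(\alpha)=\chi_1(|\alpha|)+k\,\mathrm{dist}\big(\alpha,(1+k^{-1/2})\mathcal A\big)^2,\qquad V(z)=\min_{\alpha\in\R^{d-1}}P(\alpha)\cdot z . \label{E:chi}
\end{equation}
A full store should have price zero, since anything added to it overflows. For a small constant $\eta>0$, we therefore let
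\[
w(s)=\min\{1,e^{\eta(s-n)}\},\qquad \phi(s)=\int_0^s(1-w(s'))\,ds',\qquad W(z)=V(\phi(z)),
\]
where $\phi$ acts coordinatewise. Note that $s-1/\eta\le\phi(s)\le s$ on $[0,n]$. Also, $\phi$ is constant beyond $n$, so overflows do not change $W$. We write $\alpha(z)$ for the minimizer that defines $V(\phi(z))$.

In state $z$, the \textit{online rule} selects a $\Delta\in\mathcal R(\omega)$ that maximizes $\nabla W(z)\cdot\Delta$. The \textit{home set} is $\Home=\{z:z_i\ge n-K_0/\eta\text{ for all }i\}$, where $K_0$ is a large constant.

\begin{lemma}
\label{L:online}
There are constants $k,K_0,\eta,\kappa,W_0$ with the following property. If $z\notin\Home$ and $W(z)\ge W_0$, then the next state $z'$ under the online rule is nonnegative, and
\[
\E f_-(W(z'))\le e^{-c|\alpha(z)|^3}f_-(W(z)).
\]
In addition, $H(P(\alpha))\le0$ for all small $\alpha$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A:policy}.
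\end{IEEEproof}

The level $W$ changes by at most $K$ per slot. For $W_0\le R\le W(z)$, optional stopping then gives
\begin{equation}
\PP\big(W\text{ falls below }R\text{ before }\Home\text{ is reached}\big)\le K\,(W(z)/R)^\gamma e^{R-W(z)}. \label{E:hit}
\end{equation}
We say that the online rule \textit{fails} if $W$ falls below $W_0$ before $\Home$ is reached. No violation can occur before it fails.

\subsection{Use of the forecast}
\label{SS:forecast}

Let $R=\varepsilon\min\{L,n\}$ and $m=\lceil2R/(vI)\rceil$. The constant $\varepsilon$ is small enough that $m\le L$, $2R/I+Mm\le n$ and $4R\le nI$ when $R$ is large. If $R$ is below a large constant $R_0$, the forecast is ignored. Otherwise, the planning step is called when $W$ falls below $R$. It uses two small constants $\delta'\ll\delta$.

Let $z$ be the current state, and count slots from the current time. If $|\alpha(z)|\ge\delta'$, the node simply continues with the online rule. If $|\alpha(z)|<\delta'$, it computes, for $0\le t\le m$,
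\begin{equation}
F_t(\alpha)=P(\alpha)\cdot z+\sum_{i=1}^tX(P(\alpha),\omega_i),\qquad Y_t=\min_{|\alpha|\le\delta}F_t(\alpha), \label{E:plan}
\end{equation}
together with a minimizer $\alpha_t$. \textit{Plan $t$} holds the prices at $P(\alpha_t)$ for $t$ slots, so its states are
\[
z^t_i=z+\sum_{l=1}^i\nabla X(P(\alpha_t),\omega_l),\qquad 0\le i\le t .
\]
By \eqref{E:foc} and the choice of $\varepsilon$, no plan causes an overflow. For the link, each plan is a single epoch of constant rate.

We call $t$ \textit{good} if $|\alpha_t|<\delta$, $Y_t\ge W_1$, and $z^t_i\ge0$ for all $i\le t$. Here $W_1$ is $W_0$ plus a constant that bounds $|V-W|$ on $[0,n]^d$. Let $\sigma$ be the first $t$ that is not good, or $m$ if there is none. The node executes plan $\sigma-1$ and then resumes the online rule.

By \eqref{E:hit}, the online rule alone fails from level $R$ with probability at most $KR^\gamma e^{-R}$. The planned epoch removes the whole factor $R^\gamma$.

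\begin{lemma}
\label{L:plan}
For suitable $\delta,\delta',R_0$, the planning step causes no violation, and the online rule that follows it fails with probability at most $Ke^{-R}$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A:policy}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}
\label{T:main}
For every regular storage system there are constants $K$ and $n_0$ such that
\[
K^{-1}\Big(\frac{\min\{L,n\}}{n}\Big)^{\gamma}e^{nI}\ \le\ T_L(n)\ \le\ K\Big(\frac{\min\{L,n\}}{n}\Big)^{\gamma}e^{nI}
\]
for all $n\ge n_0$ and $L\in\{1,2,\dots,\infty\}$. Moreover, for all $N\ge1$, the policy above has $\PP(T\le N)\le KN/\Theta_L(n)$, while every policy with lookahead $L$ has $\PP(T>N)\le K\Theta_L(n)/N$.
\end{theorem}
\begin{IEEEproof}
The bounds for arbitrary policies follow from Lemma \ref{L:converse} and Markov's inequality.

For the others, we run the policy in cycles. A cycle starts in $\Home$, lasts at least one slot, calls the planning step at most once, and ends with a return to $\Home$ or a failure. The executed plan is determined by the slot states up to $\sigma$, and the cycle does not end before $\sigma$. So the end of a cycle is a stopping time, and the next cycle sees fresh arrivals.

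After the first slot of a cycle, $nI-K\le W\le nI$. If $R\ge R_0$, then \eqref{E:hit} and Lemma \ref{L:plan} bound the conditional probability that the cycle fails by $K(n/R)^\gamma e^{R-nI}e^{-R}$. If $R<R_0$, then $L$ is bounded, and \eqref{E:hit} gives $Kn^\gamma e^{-nI}$. Both bounds are at most $K/\Theta_L(n)$. Hence the mean number of cycles up to the first failure is at least $\Theta_L(n)/K$. Finally, at most $N$ cycles begin in $N$ slots.
\end{IEEEproof}

\subsection{Deadline constraints}

Now consider the link with $\theta=n$ an integer, $C_{max}=nb_1$ and $\beta=nb_2$, where $b_1>0$ and $b_2\ge0$. The state now includes the age of every queued packet, so this is not a storage system. The energy and data constraints can nevertheless be merged into one integer $y_k$, which counts the units of battery, buffer and delay in use.

Let $m=\lceil\sqrt n\,\rceil$. Block $k\ge0$ consists of slots $km+1,\dots,(k+1)m$, and $E^{(k)}$ is the energy harvested in it. Put $y_0=0$ and $t_k=km-y_k$. The node is idle in block $0$. At the end of block $k$, it finds the smallest integer $j\ge-y_k$ such that
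\begin{equation}
m\,g(r(j))\le E^{(k)}+b_1j,\quad\text{where}\quad r(j)=\frac{\{D_A(t_k+m-j)-D_A(t_k)-b_2j\}^+}{m}. \label{E:block}
\end{equation}
It sets $y_{k+1}=y_k+j$ and uses the rate $r(j)$ throughout block $k+1$.

Condition \eqref{E:block} is monotone in $j$, holds for $j=m$, and involves only past arrivals when $j\ge-y_k$. The rate is admissible, because $r(j)\le A_{max}$ if $j>0$ and $g(r(j))\le E_{max}$ otherwise.

\begin{theorem}
\label{T:deadline}
Consider the link under \eqref{E:qos} with the above scaling, and suppose that $A_t$ and $E_t$ are independent. Let
\[
I_D=\min_{(\lambda,\mu)\in\mathcal B}\big\{\lambda b_1+\mu b_2+\ln\E e^{\mu A}\big\}.
\]
Every policy, including every offline policy, has $\ln\E T\le nI_D+K\sqrt n$. The online policy \eqref{E:block}, which does not use the arrival distributions, has $\ln\E T\ge nI_D-K\sqrt n\ln n$.
\end{theorem}
\begin{IEEEproof}
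See Appendix \ref{A:policy}.
\end{IEEEproof}

\section{Results}
\label{S:results}

Theorem \ref{T:main} answers both questions of the introduction to within a bounded amount of storage.

\begin{corollary}
Consider a regular storage system.
\begin{enumerate}
\item Fix a probability in $(0,1)$. The smallest scale at which a policy with lookahead $L$ can survive $N$ slots with that probability is
\[
n=\frac1I\Big(\ln N+\gamma\Big\{\ln\frac{\ln N}{L}\Big\}^+\Big)+O(1)
\]
as $N\to\infty$, uniformly in $L$. In particular, the offline problem becomes feasible at $n=(\ln N)/I+O(1)$.
\item For $1\le L\le n$, the smallest scale $n'$ with $T_L(n')\ge T_\infty(n)$ is $n+(\gamma/I)\ln(n/L)+O(1)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Larger stores can only help, and $\ln\Theta_L(n)$ has slope at least $I/2$ for large $n$. By Theorem \ref{T:main}, it therefore suffices to solve $\ln\Theta_L(n)=\ln N+O(1)$ and $\ln\Theta_L(n')=nI+O(1)$.
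\end{IEEEproof}

For a regular link the constants take a simple form. Write $\ps=(\lambda,\mu)$ and $r^\star=(g')^{-1}(\mu/\lambda)$. In the direction $(b_2,-b_1)$, the second derivative of $X$ is $I^2/(\lambda^3g''(r^\star))$. That of $H$ is $\mathrm{Var}_{\ps}(b_2E+b_1A)$ minus this quantity. Hence
\begin{equation}
\gamma=\frac{\rho}{2(1-\rho)},\qquad \rho=\frac{\lambda^3g''(r^\star)}{I^2}\,\mathrm{Var}_{\ps}(b_2E+b_1A)<1. \label{E:rho}
\end{equation}
So forecasts have unbounded value, in the sense that $\gamma>0$, unless $b_2E+b_1A$ is constant.

As an example, take the Gaussian channel $g(r)=e^r-1$. Let $E=2$ with probability $3/4$ and $E=0$ otherwise. Let every packet contain $\ln(5/3)+1/5$ nats, and let $b=(5/6,1)$, so that $n=\beta$. At $p=(1,5/3)\ln3$ one finds $H(p)=0$ and $\nabla H(p)=b/5$.

To see that this point is the unique minimizer, consider the segment $p\cdot b=\frac52\ln3$. Where the maximizing rate is interior, the second derivative of $H$ in the direction $(b_2,-b_1)$ is at most $1-15/(8\ln3)<0$. On the two remaining pieces, $H$ is convex with negative end values. Thus $H<0$ on the rest of the segment and, by convexity along rays, below it. The link is therefore regular, and \eqref{E:rho} gives $\rho=(\ln3)/5$. Its optimal lifetime has order
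\[
\big(\min\{L,\beta\}/\beta\big)^{\gamma}\,3^{5\beta/2},\qquad \gamma=\frac{\ln3}{10-2\ln3}\approx0.14 .
\]

\section{Conclusion}
\label{S:conc}

For regular systems with bounded i.i.d. arrivals, a single power law joins the online and offline problems. The optimal lifetime grows as $L^\gamma$ until the forecast is comparable with the storage, and after that it improves by at most a constant factor. The offline solution is thus an accurate guide for sizing a node: the correction for a limited forecast is logarithmic, with the explicit coefficient $\gamma/I$. Under deadlines, with data independent of energy, the offline exponent can be reached with neither forecasts nor statistics.

We have not determined the polynomial factor for deadlines with random packet sizes, or for systems in which some store has price zero. Noisy forecasts and arrivals with memory are also outside our results.

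\appendices

\section{}
\label{A:limits}

\subsection*{Proof of Lemma \ref{L:generic}}

For $p=(\lambda,\mu)$ we have $X(p,\omega)=\lambda E-\mu A+\psi(p)$, where
\[
\psi(p)=\max_{0\le r\le r_{max}}\{\mu r-\lambda g(r)\}.
\]
A fixed rate slightly above $\E A$ shows that the link is stable. Next, take a point $(E',A')$ in the support of the arrivals with $g(A')>E'$. If $\mu/\lambda=g'(A')$, then $X(p,\omega)<0$ near this point, so $H(sp)\to\infty$ as $s\to\infty$. Hence $\mathcal B\ne\emptyset$.

On the two axes $X\ge0$ with positive mean, so $H<0$ there. Every minimizer is therefore positive. In the open quadrant the maximizing rate $r$ is unique and $H$ is $C^1$. At a minimizer, Lemma \ref{L:price} gives
\[
\nabla H=\big(g(r)-\E_pE,\ \E_pA-r\big)=vb .
\]
Thus $0<r<A_{max}<r_{max}$, and $\psi$ is $C^3$ near the minimizer. This proves (ii.).

The minimum $I(b)$ is a concave function of $b$. By Alexandrov's theorem \cite{evans}, a concave function has a second-order Taylor expansion at almost every point. Since $I$ is homogeneous, this covers almost every ratio. Fix such a $b$. Each minimizer is a supergradient of $I$, so the minimizer is unique. This proves (i.).

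For $p\in\mathcal B$ and small $h$, we have $p\cdot(b+h)\ge I(b+h)\ge I(b)+\ps\cdot h-K|h|^2$. Taking $h=(\ps-p)/(2K)$ gives
\[
p\cdot b-I(b)\ge|p-\ps|^2/(4K)\quad\text{for }p\in\mathcal B\text{ near }\ps .
\]
Suppose that a unit vector $e\perp b$ had $e^\top\nabla^2H(\ps)e\ge0$. For every $\epsilon>0$, the point $\ps+se+\epsilon s^2b$ would then lie in $\mathcal B$ for small $s$. When $\epsilon$ is small, this contradicts the last inequality. This proves (iii.).

\subsection*{Proof of Lemma \ref{L:converse}}

Fix a policy, and let it continue to make decisions after a violation. Put $S_t=\sum_{i\le t}X(\ps,\omega_i)$, and let $\zeta$ be the first $t\ge1$ with $S_t\ge0$. By stability, $\E\zeta<\infty$. We will construct a stopping time $\sigma$ such that $T\le\sigma$ and
\begin{equation}
\PP(\sigma<\zeta)\ge c/\Theta_L(n). \label{E:cycle}
\end{equation}
In Parts 1--3 we suppose that $L\le\varepsilon_1n$, where $\varepsilon_1$ is a small constant.

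\textit{Part 1 (A level that includes the forecast).}
In this proof, $\chi(\alpha)=\frac12|\alpha|^2+k|\alpha|^3$. Choose $k$ large and then $\delta\le1/k$ small. For $|\alpha|\le\delta$, the price $P(\alpha)$ is then positive, lies in the ball of Definition \ref{D:reg}, and satisfies $H(P(\alpha))\ge|\alpha|^3$ by \eqref{E:taylor}. For $t\ge L$, define the $\F_t$-measurable quantities
\[
G_t(\alpha)=P(\alpha)\cdot\Big(n\one+\sum_{i\le t-L}\Delta_i\Big)+\sum_{t-L<i\le t}X(P(\alpha),\omega_i),\qquad V_t=\min_{|\alpha|\le\delta}G_t(\alpha).
\]
Let $\sigma$ be the first $t\ge L$ with $V_t<0$. Since $P(\alpha)\cdot z_t\le G_t(\alpha)$, we have $T\le\sigma$. We also have $V_t\le nI+S_t$ and $V_L\ge nI-KL>0$. The increments are bounded, and equal
\[
G_{t+1}(\alpha)-G_t(\alpha)=X(P(\alpha),\omega_{t+1})-\varrho_t(\alpha),
\]
where
\[
\varrho_t(\alpha)=X(P(\alpha),\omega_{t-L+1})-P(\alpha)\cdot\Delta_{t-L+1}\ge0 .
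\]
Because the lookahead is $L$, the function $\varrho_t$ is $\F_t$-measurable.

\textit{Part 2 (A submartingale).}
Let $N=V_t+K_1L$, where $K_1$ is a large constant. Suppose that $V_t\ge0$, and let $\alpha$ minimize $G_t$. We claim that, with $\omega=\omega_{t+1}$ and with $K$ independent of $K_1$,
\begin{equation}
V_{t+1}\le V_t+X(P(\alpha),\omega)-\frac{vI}{2N}|\JT\Ds(\omega)|^2+K\Big(\frac{|\alpha|}N+\frac1{N^2}\Big). \label{E:drop}
\end{equation}
If $|\alpha|\ge\delta/2$, this follows from $V_{t+1}\le G_{t+1}(\alpha)$.

If $|\alpha|<\delta/2$, put
\[
z'=n\one+\sum_{i\le t-L}\Delta_i+\sum_{t-L<i\le t}\nabla X(P(\alpha),\omega_i),\qquad\tau=u\cdot z' .
\]
As $X$ is homogeneous, $V_t=P(\alpha)\cdot z'$. The equation $\nabla G_t(\alpha)=0$ is the hypothesis of \eqref{E:foc}, so $0\le\tau\le(1+K|\alpha|)V_t/(vI)$. For $|y|\le\delta/2$, the smoothness of $X$ gives
\begin{align*}
G_t(\alpha+y)&\le P(\alpha+y)\cdot z'+KL|y|^2\\
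&\le V_t+\tfrac12\tau(1+K|\alpha|+K|y|)|y|^2+KL|y|^2\\
&\le V_t+\frac{N}{2vI}(1+K|\alpha|+K|y|)|y|^2,
\end{align*}
where the last step holds once $K_1$ is large.

The function $\varrho_t$ is nonnegative on the ball of radius $\delta$, with bounded first and second derivatives. Hence $|\nabla\varrho_t(\alpha)|^2\le K\varrho_t(\alpha)$, and so $\varrho_t(\alpha+y)\ge\varrho_t(\alpha)-K\sqrt{\varrho_t(\alpha)}\,|y|-K|y|^2\ge-K|y|^2$. In addition,
\[
X(P(\alpha+y),\omega)\le X(P(\alpha),\omega)+y\cdot\JT\Ds(\omega)+K|\alpha||y|+K|y|^2 .
\]
Evaluating $G_{t+1}$ at $\alpha+y$ with $y=-(vI/N)\JT\Ds(\omega)$ now proves \eqref{E:drop}.

Let $U_t=f_+(V_t+K_1L)$. As $f_+$ is decreasing, \eqref{E:drop} and Lemma \ref{L:step} give
\[
\ln\E[U_{t+1}/U_t\mid\F_t]\ge|\alpha|^3+\frac{\kappa vI}{2N^{3/2}}-\frac{K|\alpha|}N-\frac K{N^2}.
\]
Since $K|\alpha|/N\le|\alpha|^3+(K/N)^{3/2}$, the right side is nonnegative if $\kappa$, and then $K_1$, are large. So $\E[U_{t+1}\mid\F_t]\ge U_t$ for $L\le t<\sigma$.

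\textit{Part 3 (Change of measure).}
Define a law $\widehat\PP$ as follows. For $L\le t<\sigma$, the state $\omega_{t+1}$ has conditional density $U_{t+1}/\E[U_{t+1}\mid\F_t]$. All other slot states have density $e^{-X(\ps,\omega)}$. We have
\[
V_{t+1}=\min_{|\alpha|\le\delta}\{G_t(\alpha)-\varrho_t(\alpha)\}+X(\ps,\omega_{t+1})+O(\delta),
\]
and the minimum is $\F_t$-measurable. So every conditional density equals $e^{-X(\ps,\omega)}(1+O(\delta+1/K_1))$. With $\delta$ small and $K_1$ large, the bounded increments of $S_t$ have conditional mean at most $-vI/2$ under $\widehat\PP$.

This has three consequences under $\widehat\PP$. First, $S_t\to-\infty$, so $\sigma<\infty$. Second, $S_1\le-vI/4$ with probability at least $c$. Third, $e^{cS_t}$ is a supermartingale for small $c$. By the maximal inequality, $\widehat\PP(\sigma<\zeta)\ge\widehat\PP(\zeta=\infty)\ge c$.

On $\F_\sigma$, Part 2 gives
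\[
\frac{d\PP}{d\widehat\PP}\ \ge\ e^{S_L}\frac{U_L}{U_\sigma}\ \ge\ e^{S_L}\frac{f_+(nI+S_L+K_1L)}{f_+(K_1L-K)}\ \ge\ c\,(n/L)^\gamma e^{-nI}.
\]
This proves \eqref{E:cycle} for $L\le\varepsilon_1n$.

\textit{Part 4 (Long forecasts and renewal).}
If $L>\varepsilon_1n$, let $\sigma$ be the first $t$ with $nI+S_t<0$. Then $T\le\sigma$, since $\ps\cdot z_t\le nI+S_t$. With $\widehat\PP=\PP_{\ps}$ we have $\widehat\PP(\sigma<\zeta)\ge c$ and $d\PP/d\widehat\PP=e^{S_\sigma}\ge ce^{-nI}$. So \eqref{E:cycle} holds in this case too.

Finally, restart the construction at time $\zeta$, and repeat. This cuts time into cycles of i.i.d. lengths. The reserves are at most $n\one$ at the start of each cycle, so the argument applies conditionally on the past. The event $\{\sigma<\zeta\}$ is determined by the end of its cycle, and it implies a violation by that time. The first such event occurs after a mean of at most $\Theta_L(n)/c$ cycles. Wald's identity gives $\E T\le\Theta_L(n)\,\E\zeta/c$.

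\section{}
\label{A:policy}

\subsection*{Proof of Lemma \ref{L:online}}

\textit{Part 1 (The function $V$).}
The function $\chi$ in \eqref{E:chi} is $(1/k)$-strongly convex. Near the origin it has a Lipschitz Hessian, with $\nabla^2\chi(0)=\mathrm{Id}$. Its convex conjugate $\chi^*$ therefore has a Lipschitz gradient everywhere, and a Lipschitz Hessian near the origin with $\nabla^2\chi^*(0)=\mathrm{Id}$. For nonzero $z\ge0$, put $\tau=u\cdot z$ and $q=-\JT z/\tau$. The minimizer is $\alpha=\nabla\chi^*(q)$, and
\begin{equation}
\begin{gathered}
V(z)=\ps\cdot z-\tau\chi^*(q),\qquad\nabla V(z)=P(\alpha),\\
\nabla^2V(z)=-\frac1\tau(J+uq^\top)\nabla^2\chi^*(q)(J+uq^\top)^\top
\end{gathered} \label{E:hess}
\end{equation}
wherever $\nabla^2\chi^*(q)$ exists. Also, $V(z)\le\ps\cdot z$ and $V(n\one)=nI$. Near a point with $V(z)>0$, both $\alpha$ and $\nabla V$ are Lipschitz with constant $O(1/V(z))$.

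From here to the end of Part 2, the constants do not depend on $k$ or $\eta$. The gradients of the two terms of $\chi$ have nonnegative inner product, and their sum $q$ is bounded. So the distance in \eqref{E:chi} is at most $K/k$ at the minimizer. Since $\chi_1'(s)\le(1+s)/k$, it follows that $\chi(\alpha)\le K/k$, and that $P(\alpha)$ is within $Kk^{-1/2}$ of $\Gamma$.

Let $e_i$ be a coordinate vector, and take the trial point $\alpha'$ with
\[
\ps+J\alpha'=(1+k^{-1/2})Ie_i-k^{-1/2}\ps .
\]
There $\chi(\alpha')\le K/k$. For large $k$ this gives $V(z)\le2I\min_iz_i$. Consequently, $W(z)\ge W_0>2IM$ rules out a violation in the next slot.

\textit{Part 2 (The prices used by the rule).}
Write $\alpha=\alpha(z)$, $P=P(\alpha)$, $w_i=w(z_i)$ and $p=\nabla W(z)$. Then $p_i=(1-w_i)P_i$. We claim that, outside $\Home$,
\begin{equation}
H(p)\le-c\Big(|p-\ps|^3+\sum_iw_i\Big),\qquad|\alpha|+\sum_iw_i\le K|p-\ps|. \label{E:slack}
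\end{equation}

We first show that $p$ stays away from zero. Let $x=n\one-\phi(z)\ge0$. Since $P\cdot\one\ge I$ and $P\cdot\phi(z)\le\ps\cdot\phi(z)$, we have $P\cdot x\ge\ps\cdot x\ge c\max_jx_j$. So some $i$ has $P_i\ge c$ and $x_i\ge c\max_jx_j$. If $K_0$ is large, then $x_i\ge2/\eta$. Hence $w_i\le1/e$ and $p_i\ge c$.

By Part 1, $p$ is thus within $Kk^{-1/2}$ of a fixed compact set $\{p'\ge0:p'\cdot\one\le I,\ |p'|\ge c\}$. On this set $H<0$ except at $\ps$. Fix a small radius $s_0$, and then take $k$ large. If $|p-\ps|\ge s_0$, we get $H(p)\le-c$, and \eqref{E:slack} follows.

If $|p-\ps|<s_0$, then $P\ge p>0$ and
\[
\sum_iw_iP_i=(P-p)\cdot\one\le\chi(\alpha)/v+K|p-\ps| .
\]
So $P$ is within $Ks_0$ of $\ps$. Therefore $\alpha\in\mathcal A$ and $\chi(\alpha)=\chi_1(|\alpha|)\le|\alpha|^2/2$. The last display then gives $|\alpha|\le K|P-\ps|\le K|p-\ps|+K|\alpha|^2$, which proves the second part of \eqref{E:slack}.

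Next, $1-\chi_1''(s)=\min\{ks,1-1/k\}$. For $s\le Ks_0$, the difference $s^2/2-\chi_1(s)$ thus exceeds any prescribed multiple of $s^3$, provided that $s_0$ is small and $k$ is large. By \eqref{E:taylor}, $H(P(\alpha))\le-|\alpha|^3$ for all $\alpha$ in this range, which is the last claim of the lemma. All partial derivatives of $H$ exceed $v/2$ near $\ps$, so
\[
H(p)\le-|\alpha|^3-\frac v2\sum_iw_iP_i .
\]
Since $|p-\ps|\le K(|\alpha|+\sum_iw_i)$, the first part of \eqref{E:slack} follows.

\textit{Part 3 (One slot).}
Now fix $k$, and let $\eta\le1$. The rule selects $\Delta$ with $p\cdot\Delta=X(p,\omega)$, and $W(z')=W(z+\Delta)$. Put $N=W(z)$. We claim that
\[
W(z+\Delta)-N=X(p,\omega)-\frac{vI}{2N}|\JT\Ds|^2+O\Big(\frac{|p-\ps|}N+\frac1{N^2}+\eta\sum_iw_i\Big),
\]
with a constant independent of $\eta$.

Expand $W$ along the segment from $z$ to $z+\Delta$. The terms that contain $\phi''$ are $O(\eta\sum_iw_i)$, because $|\phi''|\le\eta w$ and $w(s+M)\le e^Mw(s)$. The term that comes from the variation of $\nabla V$ is always $O(1/N)$. This proves the claim when $p$ is bounded away from $\ps$. When $p$ is close to $\ps$, we have $\Delta=\Ds+O(|p-\ps|)$. By \eqref{E:foc}, \eqref{E:hess} and \eqref{E:slack}, we also have $\phi'=1+O(|p-\ps|)$ and
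\[
\nabla^2V=-\frac{vI}NJ\JT+O\Big(\frac{|p-\ps|}N+\frac1{N^2}\Big)
\]
along the segment. This proves the claim in that case as well.

By Lemma \ref{L:step} and \eqref{E:slack}, $\ln\E[f_-(W(z'))/f_-(N)]$ is at most
\[
-c|p-\ps|^3-(c-K\eta)\sum_iw_i+\frac{K|p-\ps|}N+\frac K{N^2}-\frac{\kappa vI}{2N^{3/2}} .
\]
Choose $\eta$ small, then $\kappa$ large, then $W_0$ large. The expression is then at most $-\frac c2|p-\ps|^3$. Together with \eqref{E:slack}, this proves the lemma.

\subsection*{Proof of Lemma \ref{L:plan}}

When the planning step is called, $R-K\le W(z)<R$. The constants are chosen in the order $\delta$, $\delta'$, $R_0$.

\textit{Part 1 (Unbalanced reserves).}
Suppose that $|\alpha(z)|\ge\delta'$. While $W\ge R/2$, the minimizer moves by $O(1/R)$ per slot. So, during the next $cR$ slots, $W\in[R/2,2R]$ and $|\alpha|\ge\delta'/2$. Lemma \ref{L:online} gains a factor $e^{-cR}$ over these slots. The probability of failure is thus at most $KR^\gamma e^{-R-cR}\le Ke^{-R}$.

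\textit{Part 2 (Reduction to a moment bound).}
Suppose now that $|\alpha(z)|<\delta'$. By \eqref{E:foc}, $z=(R/I)\one+O(\delta'R)$. Also $|\alpha_0|\le2\delta'$ and $Y_0=R+O(1)$. So $t=0$ is good, and $\sigma\ge1$ is a bounded stopping time. Both $F_t$ and $Y_t$ have bounded increments.

If $|\alpha_t|<\delta$ and $Y_t>0$, then $\nabla F_t(\alpha_t)=0$ is the hypothesis of \eqref{E:foc} for the final state $z_t^t$. Moreover, $Y_t=P(\alpha_t)\cdot z^t_t$. By \eqref{E:foc} and the convexity of $\chi$,
\begin{equation}
V(z_t^t)=Y_t,\qquad z_t^t\ge\frac{Y_t}{2I}\one . \label{E:land}
\end{equation}
Plan $\sigma-1$ is good, so it causes no violation and ends at level $W=Y_{\sigma-1}+O(1)$. The next slot changes $W$ by $O(1)$, and later slots are independent of $\F_\sigma$. By \eqref{E:hit},
\[
\PP(\text{failure}\mid\F_\sigma)\le KY_{\sigma-1}^\gamma e^{-Y_{\sigma-1}} .
\]

The function $F_{\sigma-1}$ has an interior minimum, and its Hessian is $O(R)$. Hence
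\[
e^{-Y_{\sigma-1}}\le KR^{(d-1)/2}\int_{|\alpha|\le\delta}e^{-F_\sigma(\alpha)}\,d\alpha .
\]
For each fixed $\alpha$, we change measure to $\PP_{P(\alpha)}$ up to time $\sigma$. Since $H(P(\alpha))\le0$, this gives
\begin{equation}
\PP(\text{failure})\le KR^{(d-1)/2}\int_{|\alpha|\le\delta}e^{-P(\alpha)\cdot z}\ \E_{P(\alpha)}\big[Y_{\sigma-1}^\gamma\big]\,d\alpha . \label{E:mix}
\end{equation}
By strong convexity, $P(\alpha)\cdot z\ge R-K+cR|\alpha-\alpha_0|^2$. As $Y_{\sigma-1}\le KR$, the region $|\alpha|>3\delta'$ contributes at most $Ke^{-R}$ to \eqref{E:mix}. On the remaining region, the Gaussian integral cancels the factor $R^{(d-1)/2}$. It is therefore enough to prove that
\begin{equation}
\E_{P(\alpha)}\big[Y_{\sigma-1}^\gamma\big]\le K\qquad\text{for }|\alpha|\le3\delta' . \label{E:moment}
\end{equation}
From now on, probabilities refer to $\PP_{P(\alpha)}$ for such an $\alpha$. Means of bounded functions of one slot differ by $O(\delta')$ from their values under $\PP_{\ps}$.

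\textit{Part 3 (The minimizers stay in the interior).}
We have $\nabla^2H(\ps)=\mathrm{Cov}_{\ps}(\Ds)-\E_{\ps}\nabla^2X$, so $\E_{\ps}[\JT\nabla^2X(\ps,\omega)J]\succeq\mathrm{Id}$. By Hoeffding's inequality, outside an event of probability $Ke^{-cR}$, the following hold for all $t\le m$:
\[
\sum_{i\le t}\Ds(\omega_i)=-tv\one+O(\delta'R),\qquad\sum_{i\le t}\JT\nabla^2X(\ps,\omega_i)J\succeq(t-O(\delta'R))\,\mathrm{Id}.
\]
Then $\nabla F_t(0)=O(\delta'R)$, and
\begin{align*}
\nabla^2F_t(0)&=u\cdot\Big(z+\sum_{i\le t}\Ds(\omega_i)\Big)\mathrm{Id}+\sum_{i\le t}\JT\nabla^2X(\ps,\omega_i)J\\
&\succeq\Big(\frac R{vI}-O(\delta'R)\Big)\mathrm{Id}.
\end{align*}
The Hessian of $F_t$ is Lipschitz with constant $O(R)$. For small $\delta$, it is thus at least $R/(2vI)$ times the identity on the whole ball. It follows that $|\alpha_t|=O(\delta')<\delta$ for all $t\le m$. In addition, $Y_m\le F_m(0)\le-R+O(\delta'R)<0$, so $m$ is not good.

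The exceptional event contributes at most $KR^\gamma e^{-cR}$ to \eqref{E:moment}, and the event $Y_\sigma<W_1$ contributes at most $K$. There remains the event $\mathcal C$ that $|\alpha_\sigma|<\delta$, $Y_\sigma\ge W_1$, and some coordinate $j$ of some $z_i^\sigma$ is negative.

\textit{Part 4 (Plans become infeasible only at low levels).}
Define
\[
Z_i=\max_j\ \sup_{t\ge i}\sum_{i<l\le t}\big(\Ds_j(\omega_l)+v/2\big).
\]
The summands are bounded, with mean at most $-v/4$. So $Z_i$ is independent of $\F_i$ and has an exponential tail.

On $\mathcal C$, \eqref{E:land} shows that $i<\sigma$, and that coordinate $j$ rises by at least $Y_\sigma/(2I)$ between slots $i$ and $\sigma$. The decisions of the plan are $\Ds+O(\delta)$, and $Y_i\le Y_\sigma+K(\sigma-i)$. Hence
\[
Z_i\ge\frac{Y_\sigma}{2I}+\frac v4(\sigma-i)\ge c\max\{Y_i,Y_{\sigma-1}\}.
\]
Summing over the possible $i$ and conditioning on $\F_i$, we obtain, for some $c_1>0$,
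\[
\E\big[Y_{\sigma-1}^\gamma;\mathcal C\big]\le K\sum_i\E\big[Z_i^\gamma;\ i<\sigma,\ Z_i\ge cY_i\big]\le K\,\E\sum_{i<\sigma}e^{-c_1Y_i}.
\]

For $i<\sigma$ we have $Y_{i+1}-Y_i\le X(P(\alpha_i),\omega_{i+1})$, which has conditional mean at most $-vI/2$. By Jensen's inequality, $\E[e^{-c_1Y_{i+1}}\mid\F_i]\ge e^{c_1vI/2}e^{-c_1Y_i}$. Telescoping gives
\[
\big(e^{c_1vI/2}-1\big)\,\E\sum_{i<\sigma}e^{-c_1Y_i}\le\E e^{-c_1Y_\sigma}\le K,
\]
because $Y_\sigma\ge W_1-K$. This proves \eqref{E:moment}, and with it the lemma.

\subsection*{Proof of Theorem \ref{T:deadline}}

For $p=(\lambda,\mu)$, let $\Psi(p)=\lambda b_1+\mu b_2+\ln\E e^{\mu A}$. With $\psi$ as in the proof of Lemma \ref{L:generic}, independence gives
\[
H(p)=\ln\E e^{\mu A}+\ln\E e^{-\lambda E}-\psi(p).
\]
Since $\E A>0$, the function $\Psi$ is coercive on the quadrant and strictly increasing along rays. As in Lemma \ref{L:price}, it follows that $H\le0$ wherever $\Psi\le I_D$. At a minimizer $p$, we have $H(p)=0$, and $s\mapsto H(sp)$ has positive slope at $s=1$.

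\textit{Part 1 (Upper bound).}
Let $p$ be a minimizer, and consider a window of $\ell\ge n$ slots, numbered from $1$. If there is no violation, the node sends at least $\sum_{i\le\ell-n}A_i-nb_2$ in the window. It does so with energy at most $nb_1+\sum_{i\le\ell}E_i$. Since $\mu r-\lambda g(r)\le\psi(p)$, this forces
\[
Z:=\mu\sum_{i\le\ell-n}A_i-\lambda\sum_{i\le\ell}E_i-\ell\psi(p)-n(\lambda b_1+\mu b_2)\le0 .
\]
Tilt each $A_i$ that appears in $Z$ by $e^{\mu A_i}$, and each $E_i$ by $e^{-\lambda E_i}$. As $H(p)=0$, the tilted law has density $e^{Z+nI_D}$.

Under the tilted law, $Z$ has variance $O(\ell)$. Its mean is affine in $\ell$, with the positive slope found above, and lies in $[-Kn,0]$ at $\ell=n$. For a large constant $K_2$, choose $\ell=O(n)$ so that the mean lies in $[K_2\sqrt n,2K_2\sqrt n]$. By Chebyshev's inequality, $0<Z<3K_2\sqrt n$ with tilted probability at least $1/2$. Therefore
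\[
\PP(Z>0)\ge\tfrac12e^{-nI_D-3K_2\sqrt n}.
\]
Disjoint windows are independent, so $\E T\le\ell/\PP(Z>0)$. This gives the upper bound.

\textit{Part 2 (No violation while $y_k\le n-Km$).}
We show by induction that
\[
D((k+1)m)\ge D_A(t_k)-b_2y_k .
\]
This is clear for $k=0$. If the queue empties during block $k+1$, then $D((k+2)m)\ge D_A((k+1)m)\ge D_A(t_{k+1})$. Otherwise, $D$ grows in that block by
\[
mr(j)\ge D_A(t_{k+1})-D_A(t_k)-b_2(y_{k+1}-y_k).
\]
This completes the induction. The QoS constraint thus holds throughout block $k+1$ if $y_k\le n-2m$.

The battery deficit $C_{max}-B_t$ is the largest excess of consumption over harvest in an interval that ends at $t$. Sum \eqref{E:block} over the blocks that meet such an interval. For $t$ in block $k+1$, this bounds the deficit by $b_1y_{k+1}+2mE_{max}$. So the energy constraint holds if $y_{k+1}\le n-Km$.

\textit{Part 3 (Increments of $y_k$).}
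Let $j^\star$ be the smallest integer that satisfies \eqref{E:block}, without the restriction $j\ge-y_k$. Then $y_{k+1}=\{y_k+j^\star\}^+$ and $j^\star\le m$.

The sequence $t_k$ is nondecreasing. By monotonicity, its value $t_k$ is determined by the energy of the blocks before $k$ and by the data up to slot $t_k+1$. Given the energy sequence, $t_k+1$ is thus a stopping time for the data. We condition on this information. The later data and $E^{(k)}$ are then independent, with their original laws. The single known packet $A_{t_k+1}$ affects only the constants below.

Since $g(\E A)<\E E$, Hoeffding's inequality gives constants $c_1,c_2>0$ such that
\[
\PP(j^\star>-c_1m)\le Ke^{-c_2m}.
\]
Now let $1\le j<m$, and suppose that $j^\star>j$. Then $r=r(j)$ lies in $(0,A_{max}]$, and $mg(r)>E^{(k)}+b_1j$. Round $r$ up to a multiple $r'$ of $1/m$. Choose $p$ with $\mu/\lambda=g'(r')$ and $\Psi(p)=I_D$. There are $O(m)$ such prices, all in a bounded set, and each has $H(p)\le0$. For this $p$,
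\[
\mu\big(D_A(t_k+m-j)-D_A(t_k)-b_2j\big)-\lambda\big(E^{(k)}+b_1j\big)>m(\mu r-\lambda g(r))\ge m\psi(p)-K .
\]
For a fixed $p$, Chernoff's bound shows that this event has probability at most $Ke^{mH(p)-j\Psi(p)}$. Hence $\PP(j^\star>j)\le Kme^{-jI_D}$.

Put $c_3=c_2/(2I_D)$ and $\nu=I_D-3(\ln m)/(c_3m)$. Splitting the range of $j^\star$ at $-c_1m$ and $c_3m$ gives, for large $n$,
\[
\E e^{\nu j^\star}\le e^{-\nu c_1m}+Ke^{-c_2m/2}+Km^2e^{-3\ln m}\le1 .
\]
So $e^{\nu y_k}-k$ is a supermartingale. By optional stopping, the first $k$ with $y_k>n-Km$ has mean at least $e^{\nu(n-Km)}-1$. By Part 2, $\ln\E T\ge nI_D-K\sqrt n\ln n$.

\end{document}
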